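\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\begin{document}

\title{Empirical Likelihood Confidence Intervals of Optimal Polynomial Length for Nonparametric Functional Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Kernel-based empirical likelihood intervals for a regression function of a Gaussian random curve typically shrink at logarithmic speed. We replace the kernel weights by weights that control the worst-case bias, and prove a Wilks theorem that needs no regularity of the small ball probability and lets the bandwidth decrease arbitrarily slowly. If the regression function is analytic near the target curve, the $\chi_1^2$ interval has asymptotically exact coverage. For Gaussian covariates with eigenvalues of order $j^{-2s-1}$, its length is at most $n^{-\kappa+o(1)}$, where $\kappa=\min\{s,1/2\}\min\{t,4s/(4s+1)\}$ and $t$ measures the regularity of the target curve. No interval that is honest given the covariates has a better exponent, and for $s\ge1/2$ no honest interval does. The construction uses neither $s$ nor $t$, nor any bound on the regression function.

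\noindent\textbf{Keywords:} Analytic regression function; Empirical likelihood; Functional data; Minimax length; Wilks's theorem.

\section{Introduction}
Nonparametric functional regression relates a real response $Y$ to a random curve $X$ through an unknown function $r(x)=E(Y|X=x)$. Its standard tool is the Nadaraya--Watson estimator, which averages the responses whose curves lie within distance $h$ of a target $x_0$ \citep{fv06}. Confidence intervals for $r(x_0)$ have been derived from the asymptotic normality of this estimator \citep{masry05,fmv07} and from the bootstrap \citep{fkv10}. Their length is governed by the probability $\phi(h)$ of the ball of radius $h$ around $x_0$.

\cite{lian09} brought the empirical likelihood of \cite{owen88} to this problem. For an $\alpha$-H\"older regression function, his Theorem 1 gives a $\chi_1^2$ limit at $r(x_0)$ when $nh^{2\alpha}\phi(h)\to0$; \cite{xl13} treat ergodic data. His Theorem 2 asserts the same limit, after a residual bias correction, when $nh^{2\alpha}\phi(h)=O(1)$.

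Two difficulties remain. First, the residual correction changes the variance. \cite{fang25} showed this for a scalar covariate and restored the Wilks theorem there by changing the weights. Section 3.1 gives an example that satisfies the hypotheses of Lian's Theorem 2 and has limit $\frac{149}{105}\chi_1^2$. Second, for covariates such as Brownian motion, either bandwidth condition leaves only a power of $\log n$ observations in the ball. The interval then has logarithmic length, however smooth $r$ may be.

Under finite smoothness such slow rates are unavoidable \citep{mas12}, although local linear fitting reduces the bias \citep{fn22}. The closest result we know that goes further is due to \cite{jirak25}. They obtain a polynomial rate for estimating $r(x_0)$ when all Fr\'echet derivatives of $r$ share one bound and the eigenvalues of $X$ decay like $\exp(-cj^\gamma)$ with $\gamma$ large. In their Gaussian example the standardized coordinates of $x_0$ are bounded, which excludes almost every sample path. They give neither intervals nor lower bounds. For the global recovery of holomorphic maps, \cite{hwz26} establish algebraic minimax rates. A global rate does not control the error at a prescribed curve, and the pointwise exponent turns out to depend on the curve.

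We first prove a limit theorem for empirical likelihood over a general convex smoothness class on a semi-metric space. For a H\"older class it gives honest intervals of optimal order without undersmoothing, and so replaces Lian's Theorem 2. This step combines the minimax linear weights of \cite{sy78}, \cite{donoho94} and \cite{ak18} with the use of signed weights in empirical likelihood, as in \cite{cq00} and \cite{fang25}.

Our main result concerns functions that are analytic in some unknown neighborhood of $x_0$. For these we obtain the central $\chi_1^2$ limit and determine the best exponent of the length. With Brownian covariates, the length is $n^{-1/4+o(1)}$ at almost every sample path and $n^{-1/3+o(1)}$ at sufficiently regular curves. In the Gaussian setting of \cite{jirak25} it is $n^{-1/2+o(1)}$. The key step is an inequality that bounds the value of an analytic function at one curve by a power of its Gaussian $L^2$ norm, with the best possible exponent.

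Section 2 contains the construction and the theorems, with extensions to partially linear models and time series. Section 3 works out examples, and Section 4 states what is left open. Conditions and proofs are in the Appendix.

\section{Empirical likelihood inference with bias-controlled weights}
\subsection{Nonparametric functional model}
We observe
\[Y_i=r(X_i)+\epsilon_i,\qquad i=1,\dots,n,\]
where the $X_i$ lie in a semi-metric space $(H,d)$. Write $\cX=(X_1,\dots,X_n)$. The errors are centered and independent given $\cX$, with conditional variances $\sigma_i^2$. Unless stated otherwise, the covariates may be dependent and nonstationary. For a bandwidth $h$, the window is $I=\{i:d(X_i,x_0)\le h\}$, and $N$ is its size.

A \emph{smoothness class} is a nonempty convex set $\cF=-\cF$ of real functions on $H$ that is stable under adding constants. It may depend on $n$. An example is
\[\cF_\alpha=\{f:|f(x)-f(x_0)|\le d(x,x_0)^\alpha\text{ for all }x\}.\]
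Fix $0<a<1/2$. An interval $\cC$ is \emph{honest} over $\cF$ if $\inf_{r\in\cF}P_r(r(x_0)\in\cC)\ge1-a-o(1)$. It is \emph{conditionally honest} if it has the stronger property $\inf_{r\in\cF}P_r(r(x_0)\in\cC\,|\,\cX)\ge1-a-o_p(1)$.

\subsection{Empirical likelihood over a smoothness class}
A weight vector is an element $w$ of $\mathbb R^n$ that sums to one and vanishes off $I$. Let $|w|$ be its Euclidean norm, and put
\[B(w)=\sup_{f\in\cF}\sum_iw_i\{f(X_i)-f(x_0)\},\qquad
\delta=\sup_{f\in\cF}\max_{i\in I}|f(X_i)-f(x_0)|.\]
Let $w^0$ minimize $|w|^2+B(w)^2$, and call the minimum $R^2$. Let $w^1$ put equal weights on the $G=\min\{N,\lfloor(3\delta)^{-2}\rfloor\}$ nearest neighbors of $x_0$. From now on, $w$ denotes the first point of the segment from $w^0$ to $w^1$ at which
\begin{equation}\label{eq:bal}
B(w)\le|w|.
\end{equation}
Such a point exists by Lemma \ref{lem:w}. (If $G=0$ we report the whole line.) The move toward $w^1$ is needed because the bias of $w^0$ may dominate its standard deviation.

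The weights depend on the data only through $\cX$. Define
\[lr_n(\mu)=-2\log\max\Big\{\prod_{i=1}^n np_i:\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_iw_i(Y_i-\mu)=0\Big\},\]
with value $\infty$ when the constraints cannot be met, and let $\cC_n(q)=\{\mu:lr_n(\mu)\le q\}$. Put
\[\hat r=\sum_iw_iY_i,\qquad\sigma_w^2=\sum_iw_i^2\sigma_i^2,\qquad b=\sigma_w^{-1}\sum_iw_i\{r(X_i)-r(x_0)\}.\]
Below, $\xi$ is a standard normal variable independent of the data.

\begin{theorem}\label{th:1}
Assume conditions (c1) and (c2) of the Appendix, and fix $M>0$. Parts (a) and (b) hold uniformly over $r\in M\cF$.

(a) We have
\[\sup_q\big|P(lr_n(r(x_0))\le q\,|\,\cX)-P((\xi+b)^2\le q\,|\,\cX)\big|=o_p(1).\]
Moreover $|b|\le CM$, where $C$ depends only on (c1). If $M_n\to0$, the conditional law of $lr_n(r(x_0))$ therefore tends in probability to $\chi_1^2$, uniformly over $r\in M_n\cF$.

(b) Uniformly for $q$ in compact subsets of $(0,\infty)$, the set $\cC_n(q)$ is, with probability tending to one, an interval with endpoints $\hat r\pm\sigma_w(\sqrt q+o_p(1))$. Also $\sigma_w\asymp R$.

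(c) Let $\hat b=B(w)/\{\sum_iw_i^2(Y_i-\hat r)^2\}^{1/2}$, and let $\hat q$ be the $1-a$ quantile of $(\xi+\hat b)^2$ given the data. Then $\cC_n(\hat q)$ is conditionally honest over $\cF$ and has length $O_p(R)$. Conversely, let the errors be standard normal and $r=0$. Every conditionally honest interval that uses only the responses in the window has length at least $cR$ with probability at least $c-o(1)$, where $c>0$ depends only on $a$.
\end{theorem}

The noncentral critical value in (c) is the device of \cite{donoho94} and \cite{ak18}. For $\cF_\alpha$, condition (c2) holds as soon as $h\to0$ and $N\to\infty$. If $Nh^{2\alpha}$ stays bounded away from zero, the lower bound in (c) also holds, with a smaller constant, for intervals that use all the responses. Thus every bandwidth $h\to0$ at or above the usual optimal one gives an interval of optimal order.

\subsection{Bias-corrected empirical likelihood for analytic functions}
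Let $H$ now be a real separable Hilbert space. Let $\cA(\rho)$ consist of the measurable real functions $f$ whose restriction to $\{\|x-x_0\|<\rho\}$ extends holomorphically to the same ball in the complexification of $H$, with $|f-f(x_0)|\le1$ there. Every function that is Fr\'echet analytic at $x_0$ belongs to $M\cA(\rho)$ for some $M$ and $\rho$.

Write $lr_n^*$ for the statistic of Section 2.2 built with
\[\cF=\cA(\sqrt h).\]
Let $\cC_n^*$ be the set where $lr_n^*$ is at most the $1-a$ quantile of $\chi_1^2$. A fixed analytic function lies in a vanishing multiple of this class. Hence the weights remove its bias without a pilot estimate and without knowledge of $M$ or $\rho$.

\begin{theorem}\label{th:2}
Assume (c1), $h\to0$, and $N\to\infty$ in probability. For all $M,\rho>0$,
\[lr_n^*(r(x_0))\to\chi_1^2\quad\text{in distribution},\qquad P(r(x_0)\in\cC_n^*\,|\,\cX)=1-a+o_p(1),\]
uniformly over $r\in M\cA(\rho)$.
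\end{theorem}

We turn to the length $|\cC_n^*|$. Condition (c4) says that the covariates are i.i.d.\ with a density relative to a centered Gaussian measure $\Gamma$, whose eigenvalues satisfy $\lambda_j\le Cj^{-2s-1}$. With $x_{0j}$ the coordinates of $x_0$ in the eigenbasis, set
\begin{gather*}
t=\sup\Big\{u\ge0:\sum_jx_{0j}^2\lambda_j^{-u}<\infty\Big\},\\
\theta=\min\Big\{t,\frac{4s}{4s+1}\Big\},\qquad\kappa=\theta\min\Big\{s,\frac12\Big\}.
\end{gather*}
Condition (c3) asks that $h$ decrease slowly. The single choice $h=1/\log\log n$ satisfies it.

\begin{theorem}\label{th:3}
Assume (c1) and (c3), and fix $M,\rho,\eta>0$.

(a) Under (c4), at every $x_0$ with $t>0$, the conclusions of Theorem \ref{th:2} hold and
\[|\cC_n^*|=O_p(n^{-\kappa+\eta})\quad\text{uniformly over }r\in M\cA(\rho).\]

(b) Assume in addition that $\lambda_j\asymp j^{-2s-1}$ and that the errors are standard normal. No interval that is honest over $\cA(1)$ has length $O_p(n^{-\theta/2-\eta})$ at $r=0$, even if the law of $X$ is known. If $s<1/2$ and $X$ has law $\Gamma$, no interval that is conditionally honest over $\cA(1)$ has length $O_p(n^{-s\theta-\eta})$ at $r=0$.

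(c) Replace (c4) by (c5), under which the curves have Sobolev smoothness $s>1/2$ and an otherwise arbitrary law, and $x_0$ is a new curve from that law. Then the conclusions of Theorem \ref{th:2} hold and
\[|\cC_n^*|=O_p\big(n^{-(2s-1)/(4s)+\eta}\big).\]
\end{theorem}

Parts (a) and (b) show that, for Gaussian covariates with $\lambda_j\asymp j^{-2s-1}$, $\kappa$ is the best exponent for conditionally honest intervals at every $s>0$ and $t>0$. For $s\ge1/2$ it is the best exponent for all honest intervals.

\subsection{Partially linear models and dependent errors}
In the model $Y_i=Z_i^T\beta+r(X_i)+\epsilon_i$ we keep the weights and replace $Y_i$ by $Y_i-Z_i^T\hat\beta$. Call the resulting statistic $\widetilde{lr}{}_n^*$.

\begin{theorem}\label{th:4}
Add to the assumptions of Theorem \ref{th:2} that the $Z_i$ are bounded and $\|\hat\beta-\beta\|=o_p(N^{-1/2})$. Then $\widetilde{lr}{}_n^*(r(x_0))\to\chi_1^2$ in distribution. The length bounds of Theorem \ref{th:3}(a) and (c) remain valid under their conditions.
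\end{theorem}

A root-$n$ consistent $\hat\beta$, as assumed by \cite{lian09}, is enough when $N/n\to0$ in probability.

Condition (c1) excludes autoregressions, but thinning accommodates them. Let $(X_i,Y_i)$ be stationary and absolutely regular, with mixing coefficients $\beta_l$. Suppose the moment conditions of (c1) hold for $\epsilon_i$ given $X_i$. Keep every $l$th pair. The law of the retained sample is within $n\beta_l/l$ of that of an i.i.d.\ sample in total variation \citep{yu94}. When $n\beta_l/l\to0$, our unconditional coverage statements and upper bounds therefore hold with sample size $\lfloor n/l\rfloor$. If $\beta_l$ decays faster than every power, one can take $l=n^{o(1)}$, and the exponents do not change.

\section{Examples}
\subsection{The residual correction}
Let the $X_i$ be i.i.d.\ uniform on $[-1,1]$, with independent standard normal errors. Take $r=0$, $x_0=0$, $h=n^{-1/3}$ and $K(u)=(1-|u|)_+$. Put $K_i=K(X_i/h)$ and $K_{ij}=K((X_i-X_j)/h)$. At the true value, the corrected estimating functions of \cite{lian09} are $z_i=K_i\{Y_i-\tilde r(X_i)+\tilde r(0)\}$, where $\tilde r$ is the Nadaraya--Watson estimator. Exchanging sums gives
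\[\sum_iz_i=\sum_jc_j\epsilon_j,\qquad c_j=2K_j-\sum_i\frac{K_iK_{ij}}{\sum_lK_{il}}.\]
Here $c_j=0$ if $|X_j|>2h$. Bernstein's inequality on a grid, with the Lipschitz continuity of $K$, gives $c_j=(2K-K*K)(X_j/h)+o_p(1)$ uniformly in $j$. The relevant values of $\tilde r$ are conditionally centered normal with variances uniformly $O_p((nh)^{-1})$, so they tend to zero uniformly. Hence $\sum_iz_i^2=(nh/2)(\int K^2+o_p(1))$. By Lemma \ref{lem:el}, the log likelihood ratio tends to $c\chi_1^2$, where
\[c=\frac{\int(2K-K*K)^2}{\int K^2}=\frac{4\cdot\frac23-4\cdot\frac{11}{20}+\frac{151}{315}}{2/3}=\frac{149}{105}.\]
The hypotheses of Lian's Theorem 2 hold with $\alpha=1$, yet the nominal $95\%$ interval has limiting coverage of about $90\%$.

\subsection{Gaussian and diffusion covariates}
Let $X$ have law $\Gamma$ with $\lambda_j\asymp j^{-2s-1}$. For $J=\lceil\log n\rceil$ and small $c$, Anderson's inequality gives
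\[P(\|X-x_0\|^2\le cJ^{-2s})\le P(\lambda_J\chi_J^2\le cJ^{-2s})\le e^{-2J}.\]
So even for the polynomial $r(x)=\|x-x_0\|^2$, every average with nonnegative weights has conditional bias of order at least $(\log n)^{-2s}$, with probability tending to one. Signed weights are essential in Theorem \ref{th:3}.

Almost every sample path has $t=2s/(2s+1)$, so that $\kappa=s/(2s+1)$ when $s\ge1/2$. The lower bound at these points is proved with linear functions alone. Allowing an arbitrary analytic $r$ thus costs nothing in the exponent, compared with a functional linear model whose slope lies in the unit ball. For $t>4s/(4s+1)$ quadratic functions are the obstacle, and further regularity of $x_0$ does not help.

Brownian motion in $L^2[0,1]$ has $s=1/2$, and hence $\kappa=\min\{t/2,1/3\}$. By Girsanov's theorem, (c4) also holds for a diffusion started at zero with bounded drift and unit diffusion coefficient, so the exponent is the same.

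Finally, suppose the $\lambda_j$ decay faster than every power, so that $s$ can be taken arbitrarily large. We have $t\ge1$ at almost every sample path, and also whenever $\sup_jx_{0j}^2/\lambda_j<\infty$, as in \cite{jirak25}. At all these points $|\cC_n^*|=O_p(n^{-1/2+\eta})$ for every $\eta>0$.

\section{Conclusions}
The Wilks phenomenon in functional regression is not tied to the small ball rate. Weights that control the bias over a smoothness class give valid intervals for essentially any design. Under analyticity, the intervals attain the best polynomial exponent for Gaussian covariates with polynomially decaying eigenvalues.

Some questions remain. We have not determined the factor $n^{o(1)}$. For $s<1/2$, the best exponent under unconditional honesty is only located between $s\theta$ and $\theta/2$, and Theorem \ref{th:3}(c) has no matching lower bound. Our dependence conditions do not include every strongly mixing sequence. Finally, the results are asymptotic. The weights come from a finite-dimensional convex problem, but we give no efficient way to evaluate $B(w)$ for the analytic class.

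\section*{Appendix: Proofs}
The theorems use the following conditions.
\begin{itemize}
\item[(c1)] Given $\cX$, the errors are independent and centered. There are constants $c,C>0$ such that $\sigma_i^2\ge c$ and $E(|\epsilon_i|^3|\cX)\le C$ for $i\in I$.
\item[(c2)] $N\to\infty$ and $\delta\to0$ in probability.
\item[(c3)] The bandwidth is deterministic, $h\to0$, and $\log(1/h)=o(\log\log n)$.
\item[(c4)] The $X_i$ are i.i.d.\ with law $P_X$. The measure $\Gamma$ is centered Gaussian, with orthonormal eigenbasis $(e_j)$ and nonincreasing eigenvalues $0<\lambda_j\le Cj^{-2s-1}$, where $s>0$. The density $\psi=dP_X/d\Gamma$ exists, and $\int(\psi^{1+c}+\psi^{-c})\,d\Gamma<\infty$ for some $c>0$.
\item[(c5)] The curves $x_0,X_1,\dots,X_n$ are i.i.d., and $\cX$ includes $x_0$. For some orthonormal basis $(e_j)$ and some $s>1/2$, $\sum_jj^{2s}\langle X_1,e_j\rangle^2<\infty$ almost surely.
\end{itemize}
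Conditions (c3)--(c5) serve to bound the length. Validity needs none of them. A nonzero mean of $\Gamma$ is removed by a translation. Throughout, $c$ and $C$ are positive constants that may change from line to line, and inequalities are meant for large $n$. Probabilities of events involving suprema are outer probabilities where necessary.

\begin{lemma}\label{lem:w}
If $G\ge1$, then $w$ exists, $R^2\le N^{-1}+\delta^2$, and
\[R/\sqrt2\le|w|\le4R,\qquad\max_i|w_i|\le R(R+\delta+3G^{-1/2}).\]
Moreover $R\le\sup_{f\in\cF^1}f(x_0)$, where $\cF^1=\{f\in\cF:\sum_{i\in I}f(X_i)^2\le1\}$.
\end{lemma}
\textit{Proof of Lemma \ref{lem:w}.} Equal weights on $I$ give $R^2\le N^{-1}+\delta^2$. The function $B$ is the support function of the closure $T$ of $\{(f(X_i)-f(x_0))_{i\in I}:f\in\cF\}$, a compact convex symmetric subset of $[-\delta,\delta]^I$. Write $B_0=B(w^0)\le R$. The first-order condition at $w^0$ gives $g\in T$ such that $\langle w^0,g\rangle=B_0$ and $w_i^0+B_0g_i$ is constant on $I$. Taking the inner product with $w^0$ identifies the constant:
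\[w_i^0=R^2-B_0g_i,\qquad i\in I.\]
In particular $\max_i|w_i^0|\le R(R+\delta)$. Since $-(B_0/R)g\in T$, there are functions $f\in\cF$ with $f(x_0)=R$ whose values on the window are arbitrarily close to $w^0/R$. As $|w^0|\le R$, rescaling them proves the last assertion.

Put $u=\min\{1,3R\sqrt G\}$ and $w^u=(1-u)w^0+uw^1$. Note that $|w^1|=G^{-1/2}$ and $B(w^1)\le\delta\le G^{-1/2}/3$. If $u=1$, then $w^u$ satisfies \eqref{eq:bal}. If $u<1$, then $|w^u|\ge3R-R$ and $B(w^u)\le R+R$, so \eqref{eq:bal} holds again. Thus $w$ exists, and its coefficient on $w^1$ is at most $3R\sqrt G$. This gives both upper bounds. Finally, $R^2\le|w|^2+B(w)^2\le2|w|^2$. \hfill$\Box$\\

The next lemma is the usual quadratic expansion \citep{owen01}.

\begin{lemma}\label{lem:el}
Suppose real arrays satisfy $\max_i|z_i|\to0$, $\sum_iz_i^2\to1$ and $\sum_iz_i=O(1)$. Then $-2$ times the log empirical likelihood ratio for the constraint $\sum_ip_iz_i=0$ equals $(\sum_iz_i)^2+o(1)$.
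\end{lemma}
\textit{Proof of Lemma \ref{lem:el}.} Since $\sum_i|z_i|\ge\sum_iz_i^2/\max_i|z_i|\to\infty$, both signs occur. By Lagrange duality the statistic is $\sup_\lambda2\sum_i\log(1+\lambda z_i)$. The function being maximized is concave, and equals $2\lambda\sum_iz_i-\lambda^2+o(1)$ uniformly on bounded sets. Its maximizer is therefore bounded, and the claim follows. \hfill$\Box$\\

\noindent\textit{Proof of Theorem \ref{th:1}.} We condition on $\cX$. Lemma \ref{lem:w}, (c1) and (c2) give $\sigma_w\asymp|w|\asymp R\to0$ and $\pi_n:=\max_i|w_i|/|w|\to0$ in probability. By \eqref{eq:bal}, $|b|\le MB(w)/\sigma_w\le CM$. All bounds below depend on $r$ only through $M$.

(a) Put $U_i=w_i\epsilon_i/\sigma_w$, so that $\sum_iE|U_i|^3\le C\pi_n$. By the Berry--Esseen theorem, $\sum_iU_i$ is asymptotically standard normal. A union bound gives $\max_i|U_i|=o_p(1)$. The von Bahr--Esseen inequality gives $E|\sum_iU_i^2-1|^{3/2}\le C\pi_n$.

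For bounded $y$, take $\mu=\hat r+y\sigma_w$ and $z_i=w_i(Y_i-\mu)/\sigma_w$. Then $\sum_iz_i=-y$, and
\[|z-U|\le C\max_{i\in I}|r(X_i)-\mu|\le C\{M\delta+|\hat r-r(x_0)|+|y|\sigma_w\}=o_p(1).\]
Lemma \ref{lem:el} yields
\begin{equation}\label{eq:quad}
lr_n(\hat r+y\sigma_w)=y^2+o_p(1)\quad\text{uniformly for bounded }y.
\end{equation}
Since $(\hat r-r(x_0))/\sigma_w=\sum_iU_i+b$, part (a) follows.

(b) The probability vectors with $-2\sum_i\log(np_i)\le q$ form a compact convex set. On it, $\sum_i\{np_i-1-\log(np_i)\}\le q/2$, which implies $\sum_i(np_i-1)^2\le C$. Hence $\sum_inp_iw_i\ge1-C|w|>0$ with probability tending to one. Then $\cC_n(q)$ is the image of this set under the continuous map $p\mapsto\sum_ip_iw_iY_i/\sum_ip_iw_i$, so it is an interval. Equation \eqref{eq:quad} locates its endpoints.

(c) Put $b_*=B(w)/\sigma_w\le C$. The case $y=0$ above shows that $\hat b-b_*=o_p(1)$. For $r\in\cF$ we have $|b|\le b_*$, and $P((\xi+b)^2\le q)$ decreases in $|b|$. Honesty and the length bound now follow from (a) and (b).

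For the converse, choose $f\in\cF^1$ with $f(x_0)=R/2$, and let $u=(1-2a)/2$. The conditional laws of $(Y_i)_{i\in I}$ under $r=0$ and $r=uf$ are within $u$ in total variation. Under $r=0$, a conditionally honest interval therefore contains both $0$ and $uR/2$ with conditional probability at least $1-2a-u-o_p(1)$.

If $\cF=\cF_\alpha$ and $Nh^{2\alpha}\ge c$, then $R\le Ch^\alpha$. For small $u$, the function $uf$ can then be set to zero outside the ball of radius $h$ without leaving $\cF_\alpha$. This proves the remark after the theorem. \hfill$\Box$\\

\noindent\textit{Proof of Theorem \ref{th:2}.} The Schwarz lemma on complex lines gives $|f(x_0+z)-f(x_0)|\le\|z\|/\rho$ for $f\in\cA(\rho)$ and $\|z\|<\rho$. For $\cF=\cA(\sqrt h)$ it follows that $\delta\le\sqrt h$, so (c2) holds. It also follows that $M\cA(\rho)\subset(M\sqrt h/\rho)\cF$ once $\sqrt h<\rho$. Apply Theorem \ref{th:1}(a) with $M_n=M\sqrt h/\rho$. \hfill$\Box$\\

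\noindent\textit{Proof of Theorem \ref{th:3}(a).} By Theorem \ref{th:1}(b) and Lemma \ref{lem:w}, it suffices to show that $N\to\infty$ and to bound $f(x_0)$ over $\cF^1$. We use two standard facts.

First, a centered Gaussian vector $W$ in a Hilbert space, with covariance $\Sigma$, satisfies
\[(E\|W\|^k)^{1/k}\le(\operatorname{tr}\Sigma)^{1/2}+C(k\|\Sigma\|)^{1/2},\qquad k\ge1.\]
Second, under a Gaussian measure, a polynomial $P$ of degree at most $D$ satisfies the hypercontractive inequality $\|P\|_q\le(q-1)^{D/2}\|P\|_2$ for $q\ge2$ \citep[Chapter 5]{janson97}.

Put $L=\log n$ and $D=\lceil2L/\log(1/h)\rceil$. By (c3), $h=L^{-o(1)}$ and $L/\log L\le D=o(L)$. Let $f\in\cF^1$ and $N\ge1$, so that $|f(x_0)|\le2$. By Cauchy's inequalities, the Taylor polynomial $P$ of $f$ at $x_0$ of degree $D$ satisfies
\begin{equation}\label{eq:P}
|P(x_0+z)|\le2+\sum_{k=1}^D(\|z\|/\sqrt h)^k\quad\text{for all complex }z.
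\end{equation}
On $\{\|x-x_0\|\le h\}$ we also have $|f-P|\le\sum_{k>D}h^{k/2}\le1/n$. All $o(1)$ terms below are uniform in $f$.

\medskip
Step 1. We construct a Gaussian measure concentrated near $x_0$.

Fix $0<\vartheta<\theta$, and put $A=s+1/2$ and $A'=2s+1/2$. Then
\begin{equation}\label{eq:theta}
\sum_jx_{0j}^2\lambda_j^{-\vartheta}<\infty,\qquad A'\vartheta<2s,\qquad A'(1-\vartheta)>1/2.
\end{equation}
Choose $\omega$ with
\[\frac1{2A}<\omega<\min\Big\{1,\frac1{2A(1-\vartheta)}\Big\},\]
and set
\[m=\lceil L^\omega\rceil,\quad\lambda_*=m^{-2A},\quad\tilde\lambda_j=\min\{\lambda_j,\lambda_*\},\quad y=\sum_{j:\lambda_j\le\lambda_*}x_{0j}e_j.\]
The choice of $\omega$ gives
\begin{equation}\label{eq:m}
m\log m+\lambda_*^{\vartheta-1}=o(L),\qquad L\lambda_*\le L^{-c}.
\end{equation}
Let $\nu$ be the law of $x_0-y+\sum_j\tilde\lambda_j^{1/2}\xi_je_j$, where the $\xi_j$ are independent standard normal. It differs from $\Gamma$ only in the coordinates with $\lambda_j>\lambda_*$, all of which have $j\le Cm\le D$.

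For $0<\sigma^2<2$, the squared $L^2$ norm of the density of $N(\mu,\sigma^2)$ relative to $N(0,1)$ is
\begin{equation}\label{eq:chi}
\{\sigma^2(2-\sigma^2)\}^{-1/2}\exp\{\mu^2/(2-\sigma^2)\}.
\end{equation}
Together with \eqref{eq:theta} and \eqref{eq:m}, this gives
\[\log\int\Big(\frac{d\nu}{d\Gamma}\Big)^2d\Gamma\le\sum_{j:\lambda_j>\lambda_*}\Big(\frac12\log\frac{\lambda_j}{\lambda_*}+\frac{x_{0j}^2}{\lambda_j}\Big)\le Cm\log m+C\lambda_*^{\vartheta-1}=o(L).\]
So $\nu(E)\le n^{o(1)}\Gamma(E)^{1/2}$ for every Borel set $E$. H\"older's inequality and (c4) give $\Gamma(E)\le CP_X(E)^{c/(1+c)}$. As $D=o(L)$, there is a sequence $\alpha_n=n^{-o(1)}$ such that
\begin{equation}\label{eq:transfer}
\nu(E)\ge9^{-D}/2\quad\Longrightarrow\quad P_X(E)\ge\alpha_n.
\end{equation}

Put $q_j=4\max\{j,m\}/m$. Since $\tilde\lambda_j\le C\max\{j,m\}^{-2A}$ and $A'\vartheta<2s$, the numbers $q_j^{A'\vartheta}\tilde\lambda_j$ have sum at most $Cm^{-2s}$ and maximum at most $C\lambda_*$. Consider a complex vector $y'$ with $\|y'\|^2\le C\lambda_*^\vartheta$ and complex numbers $c_j$ with $|c_j|^2\le2q_j^{A'\vartheta}\tilde\lambda_j$. The Gaussian moment bound and \eqref{eq:m} give
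\begin{equation}\label{eq:mom}
\Big(E\Big\|y'+\sum_jc_j\xi_je_j\Big\|^k\Big)^{1/k}\le L^{-c},\qquad1\le k\le L.
\end{equation}

For $l\ge1$, let $\Delta_l$ project onto the coordinates $2^{l-1}D<j\le2^lD$. Define
\[S=\{x:\|x-x_0\|\le h,\ \|\Delta_lx\|\le C_0(2^lD)^{-s}\text{ for all }l\ge1\}.\]
We have $\|y\|^2\le C\lambda_*^\vartheta$ by \eqref{eq:theta}. Markov's inequality and \eqref{eq:mom} then give $\nu(\|x-x_0\|>h)\le(L^{-c}/h)^L\le e^{-L}$. For $C_0$ large, the chi-square tail bound shows that the $l$th constraint fails with $\nu$-probability at most $\exp(-3\cdot2^{l-1}D)$. Hence
\begin{equation}\label{eq:S}
\nu(S^c)=o(9^{-D}).
\end{equation}
By \eqref{eq:transfer}, $P_X(S)\ge\alpha_n$. Thus $N\to\infty$ in probability, and Theorem \ref{th:2} applies.

\medskip
Step 2. We bound $P(x_0)$ by a power of the norm of $P$ in $L^2(\nu)$.

The idea is to shift the mean of $\nu$ and shrink its variances at two different complex speeds. We then interpolate along this analytic family, in the manner of \cite{stein56}. The two speeds produce the two terms in $\theta$.

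\begin{lemma}\label{lem:prop}
Every polynomial $P$ of degree at most $D$ that satisfies \eqref{eq:P} obeys $|P(x_0)|\le n^{o(1)}\|P\|_{L^2(\nu)}^\vartheta$.
\end{lemma}
\textit{Proof of Lemma \ref{lem:prop}.} For $u,v\in\mathbb C^J$, extended by $u_j=v_j=0$ for $j>J$, put
\[\Lambda_J(u,v)=EP\Big(x_0-y+\sum_j\big\{u_jy_j+(1-v_j)^{1/2}\tilde\lambda_j^{1/2}\xi_j\big\}e_j\Big).\]
Odd powers of each $\xi_j$ have mean zero. So $\Lambda_J$ is a polynomial in $(u,v)$ and does not depend on the choice of square roots. Its value at the point where all $2J$ arguments equal one tends to $P(x_0)$ as $J\to\infty$, by dominated convergence.

Let $H_k$ be the orthonormal Hermite polynomials. For complex scalars $\mu$ and $v$,
\[\sum_k\frac{\zeta^k}{\sqrt{k!}}EH_k\big(\mu+(1-v)^{1/2}\xi\big)=\exp(\mu\zeta-v\zeta^2/2).\]
The coefficients on the right are dominated in modulus by those of $\exp(|\mu|\zeta+|v|\zeta^2/2)$, which is the same series for the law $N(|\mu|,1+|v|)$. For $|v|\le1/2$, Parseval's identity and \eqref{eq:chi} therefore give
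\[\sum_k\big|EH_k\big(\mu+(1-v)^{1/2}\xi\big)\big|^2\le\frac{\exp\{|\mu|^2/(1-|v|)\}}{(1-|v|^2)^{1/2}}\le e^{|v|^2+2|\mu|^2}.\]
Expand the $\nu$-conditional expectation of $P$, given the first $J$ coordinates, in products of Hermite polynomials. If all $|v_j|\le1/2$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:herm}
|\Lambda_J(u,v)|\le\|P\|_{L^2(\nu)}\exp\sum_j\big(|v_j|^2/2+|u_j|^2y_j^2/\lambda_j\big).
\end{equation}
Here we used that $\tilde\lambda_j=\lambda_j$ whenever $y_j\ne0$.

For $j\le J$ take
\[u_j(z)=(\lambda_*/\lambda_j)^{(\vartheta-z)/2},\qquad v_j(z)=q_j^{A'(\vartheta-z)}.\]
The function $F(z)=\Lambda_J(u(z),v(z))$ is entire and is bounded on the strip $0\le\Re z\le1$. At $z=\vartheta$ all its arguments equal one.

On $\Re z=0$ we have $\sum_j|u_j|^2y_j^2\le C\lambda_*^\vartheta$ and $|1-v_j|\le2q_j^{A'\vartheta}$. By \eqref{eq:P} and \eqref{eq:mom},
\[|F(z)|\le2+\sum_{k\ge1}(L^{-c}/\sqrt h)^k\le3.\]
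On $\Re z=1$, \eqref{eq:theta} gives
\[|v_j|\le q_j^{-1/2}\le\frac12,\qquad\sum_j|v_j|^2\le Cm,\qquad\sum_j|u_j|^2y_j^2/\lambda_j\le C\lambda_*^{\vartheta-1}.\]
By \eqref{eq:herm} and \eqref{eq:m}, $|F(z)|\le n^{o(1)}\|P\|_{L^2(\nu)}$ on this line. Both bounds are uniform in $J$. Hadamard's three lines theorem gives $|F(\vartheta)|\le n^{o(1)}\|P\|_{L^2(\nu)}^\vartheta$. Let $J\to\infty$. \hfill$\Box$

\medskip
Step 3. We approximate $P$ on $S$ from a space of small dimension.

Kolmogorov widths under holomorphic maps were studied by \cite{cd16}, and \cite{lz26} showed that the algebraic exponent is preserved. The following lemma is a version of that fact for our shrinking balls.

\begin{lemma}\label{lem:app}
Fix $0<\gamma<1$, $0<s'<s$ and $C_0$. There is a linear space $V$ of polynomials, independent of $x_0$, with $\dim V\le n^\gamma$ and the following property. For every $P$ of degree at most $D$ satisfying \eqref{eq:P}, some $Q\in V$ has $\sup_S|P-Q|\le n^{-\gamma s'}$.
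\end{lemma}
\textit{Proof of Lemma \ref{lem:app}.} Choose $s''<s$ and $\varepsilon>0$ with $s''/(1+2\varepsilon)>s'$. For $x\in S$ put
\[g_x(\zeta)=P\Big(x+\sum_{l\ge1}(\zeta^l-1)\Delta_lx\Big).\]
For $|\zeta|\le2^{s''}$, the argument of $P$ is within $h+CD^{-s}\le\sqrt h/2$ of $x_0$, so $|g_x(\zeta)|\le3$. Let $Q(x)$ be the sum of the Taylor coefficients of $g_x$ at zero of orders $0,\dots,k$. Since $g_x(1)=P(x)$, Cauchy's inequalities give $|P(x)-Q(x)|\le C2^{-ks''}$.

Give weight $0$ to the first $D$ coordinates and weight $l$ to those of block $l$. Then $Q$ lies in the span $V$ of the monomials of degree at most $D$ and total weight at most $k$. With $u=2^{-1-\varepsilon}$, the sum of $2^{-\mathrm{degree}}u^{\mathrm{weight}}$ over all monomials is
\[2^D\prod_{l\ge1}(1-u^l/2)^{-2^{l-1}D}\le e^{CD}.\]
Hence $\dim V\le2^De^{CD}2^{(1+\varepsilon)k}$. Take $k=\lfloor\gamma\log_2n/(1+2\varepsilon)\rfloor$ and recall that $D=o(L)$. \hfill$\Box$

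\medskip
Step 4. We pass from the sample to $\nu$, using the small-ball method of \cite{km15}.

The sets $\{x\in S:|Q(x)|\ge u\}$, with $Q\in V$ and $u>0$, form a class of Vapnik--Chervonenkis dimension $O(n^\gamma)$. Their empirical frequencies are therefore uniformly within $O_p((n^{\gamma-1}L)^{1/2})$ of their probabilities. We work on the event that this deviation is at most $\alpha_n/2$ and $N\ge1$. Its probability tends to one.

Let $f\in\cF^1$, with $P$ and $Q$ as above. Put $\tau=\|P\|_{L^2(\nu)}$ and $\varepsilon_n=n^{-\gamma s'}+n^{-1}$. Hypercontractivity and the Paley--Zygmund inequality give $\nu(|P|\ge\tau/2)\ge\frac9{16}9^{-D}$.

Suppose $\tau\ge8\varepsilon_n$. The set $E=\{x\in S:|Q(x)|\ge3\tau/8\}$ contains $S\cap\{|P|\ge\tau/2\}$. By \eqref{eq:S} and \eqref{eq:transfer}, $P_X(E)\ge\alpha_n$, so $E$ contains at least $n\alpha_n/2$ sample points. These points lie in the window, and $|f|\ge\tau/4$ at each of them. Since $f\in\cF^1$, we get $\tau^2\le32/(n\alpha_n)$.

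In all cases, then, $\tau\le n^{-\min\{\gamma s',1/2\}+o(1)}$. Lemmas \ref{lem:w} and \ref{lem:prop} give
\[R\le\sup_{f\in\cF^1}f(x_0)\le n^{-\vartheta\min\{\gamma s',1/2\}+o(1)}.\]
Taking $\vartheta$, $\gamma$ and $s'$ close enough to $\theta$, $1$ and $s$ proves (a). \hfill$\Box$\\

\noindent\textit{Proof of Theorem \ref{th:3}(b).} Fix $\theta'>\theta$ and $\eta'>0$. We keep the notation $A=s+1/2$.

Step 1. We show that, along a sequence $\varepsilon\to0$, there are polynomials $f\in\cA(1)$ of degree at most two with
\begin{equation}\label{eq:test}
\|f\|_{L^2(\Gamma)}\le\varepsilon,\qquad|f(x_0)|\ge c\varepsilon^{\theta'}.
\end{equation}
Each depends only on the coordinates in one block $m<j\le2m$.

Suppose first that $\theta=t$. By the definition of $t$, the projection $y$ of $x_0$ on the block has $\|y\|\ge m^{-A\theta'}$ for infinitely many dyadic $m$. Take $f(x)=\langle x,y\rangle/\|y\|$ and $\varepsilon=Cm^{-A}$. Such alternatives are familiar from functional linear prediction \citep{ch06}.

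Otherwise $t>4s/(4s+1)>s/A$, so $\sum_jj^{2s}x_{0j}^2<\infty$. Take
\[f(x)=c\lambda_{2m}\sum_{m<j\le2m}(x_j^2/\lambda_j-1),\]
which belongs to $\cA(1)$ for small $c$. Since $\sum_{m<j\le2m}x_{0j}^2/\lambda_j=o(m)$, we have $|f(x_0)|\asymp m^{-2s}$. Also $\|f\|_{L^2(\Gamma)}\asymp m^{-2s-1/2}$, which gives \eqref{eq:test}.

\medskip
Step 2. We treat honest intervals.

H\"older's inequality, (c4) and hypercontractivity give $Ef(X)^2\le C\varepsilon^2$. Take $n=\lfloor\varepsilon^{-1/(1/2+\eta')}\rfloor$. The Kullback--Leibler divergence between the laws of the sample under $r=0$ and $r=f$ is $nEf(X)^2/2\to0$. Under $r=0$, an honest interval thus contains both $0$ and $f(x_0)$ with probability at least $1-2a-o(1)$. On that event its length is at least $cn^{-(1/2+\eta')\theta'}$. This holds along a sequence $n\to\infty$, and $\eta'$ and $\theta'-\theta$ are arbitrarily small. The first claim follows.

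\medskip
Step 3. We treat conditionally honest intervals when $P_X=\Gamma$.

Now take $n=\lfloor\varepsilon^{-1/(s+\eta')}\rfloor$. Hypercontractivity and a union bound give $\max_i|f(X_i)|\le n^{-s-\eta'/2}$ with probability tending to one. We shall cancel these $n$ values with a small polynomial.

Fix an integer $k\ge2$ with $A/(k-1)<\eta'/2$, and put $J=\lceil n^{1/(k-1)}\rceil$. The block $(m,2m]$ misses at least one of the ranges $(J,(k+1)J]$ and $(2(k+1)J,(3k+2)J]$. Split that range into $k$ sets of size $J$. For the $l$th set, let $T_lx\in\mathbb R^J$ have entries $(\lambda_{(3k+2)J}/\lambda_j)^{1/2}x_j$, so that $\|T_l\|\le1$. Write
\[\Phi(x)=T_1x\otimes\dots\otimes T_kx,\qquad\Phi(X_i)=\varrho_i\Phi_i,\quad\varrho_i=|\Phi(X_i)|.\]
Each $\Phi_i$ is a tensor product of independent uniform unit vectors. The chi-square lower tail gives $\min_i\varrho_i\ge cJ^{-sk}$ with probability tending to one.

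We use Theorem 5.62 of \cite{versh12}. If $\Phi_1,\dots,\Phi_n$ are independent unit vectors in $\mathbb R^p$, with $p\ge n$ and $E\Phi_i\Phi_i^T=\mathrm{Id}/p$, then their Gram matrix $\mathbf G$ satisfies
\[E\|\mathbf G-\mathrm{Id}\|\le C\Big(\log n\cdot E\max_i\sum_{j\ne i}\langle\Phi_i,\Phi_j\rangle^2\Big)^{1/2}\]
whenever the right side is at most one. Here $p=J^k\ge nJ$, and $\langle\Phi_1,\Phi_2\rangle^2$ has $L^{2k}$ norm at most $CJ^{-k}$. The expected maximum is therefore at most $Cn^{1+1/(2k)}J^{-k}\le Cn^{1/(2k)-1/(k-1)}$. So $\|\mathbf G^{-1}\|\le2$ with probability tending to one.

On that event, let $\Psi_i$ be the basis dual to the $\Phi_i$ in their span. It satisfies $\sum_i\langle\Psi_i,z\rangle^2\le2|z|^2$ for all $z$. Put
\[W=\sum_i\frac{f(X_i)}{\varrho_i}\Psi_i,\qquad Q(x)=\langle W,\Phi(x)\rangle.\]
Then $Q(X_i)=f(X_i)$ for all $i$.

Reversing the signs of the coordinates of $X_i$ in the first of the $k$ sets preserves the law of the sample. It changes the signs of $\Phi_i$ and $\Psi_i$, and leaves the other $\Psi_j$, all $f(X_j)$, all $\varrho_j$ and $\|\mathbf G^{-1}\|$ unchanged. Given the sample up to these $n$ sign changes, $W$ is thus a Rademacher sum. Apply Hoeffding's inequality on a product of $1/(2k)$-nets of the $k$ unit spheres, which has at most $e^{CJ}$ points. With probability tending to one,
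\[\sup_{|z_1|=\dots=|z_k|=1}|\langle W,z_1\otimes\dots\otimes z_k\rangle|\le C\sqrt J\max_i\frac{|f(X_i)|}{\varrho_i}\le Cn^{A/(k-1)-\eta'/2}.\]
The right side tends to zero and $k$ is fixed, so $Q\in\cA(1)$ for large $n$.

Consequently $g=(f-Q)/2$ belongs to $\cA(1)$ and vanishes at every $X_i$. The law of $Q(x_0)$ is symmetric, so $|g(x_0)|\ge|f(x_0)|/2$ with probability at least $1/2-o(1)$. Given $\cX$, the responses have the same law under $r=0$ and $r=g$. A conditionally honest interval therefore has length at least $cn^{-(s+\eta')\theta'}$ with probability at least $(1-2a)/2-o(1)$, along a sequence $n\to\infty$. This proves the second claim. \hfill$\Box$\\

\noindent\textit{Proof of Theorem \ref{th:3}(c).} Let $\mathcal E=\{x:\sum_jj^{2s}x_j^2\le C_1^2\}$. Its probability tends to one as $C_1\to\infty$, so we may fix $C_1$ and work on the event $x_0\in\mathcal E$. Truncate to $O(h^{-1/s})$ coordinates and use a grid. This partitions $\mathcal E$ into $J$ cells of diameter at most $h$, with $\log J\le Ch^{-1/s}\log(1/h)=o(L)$.

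By exchangeability, the probability that $x_0$ falls in a cell containing at most $k$ of the $X_i$ is at most $(k+1)J/(n+1)$. Hence $N\to\infty$ in probability.

Apply Lemma \ref{lem:app} with $C_0=2^sC_1$ and $\gamma=1/(2s)$. The cell of $x_0$ is contained in $S$. Consider the functions that agree with an element of $V$ on each cell and vanish off $\mathcal E$. Their values at $(x_0,X_1,\dots,X_n)$ form a subspace of $\mathbb R^{n+1}$ of dimension at most $Jn^\gamma$. Let $\ell$ be the diagonal entry, at $x_0$, of the orthogonal projection onto this subspace. Exchangeability gives $E\ell\le Jn^\gamma/(n+1)=n^{\gamma-1+o(1)}$.

Let $f\in\cF^1$, and take $Q\in V$ with $|f-Q|\le\varepsilon_n=n^{-\gamma s'}+n^{-1}$ on $S$. Restrict $Q$ to the cell of $x_0$. The Cauchy--Schwarz inequality gives
\[Q(x_0)^2\le\ell\{Q(x_0)^2+2+2n\varepsilon_n^2\}.\]
Since $\ell=o_p(1)$, it follows that $\sup_{\cF^1}f(x_0)^2=O_p(n^{\gamma-2\gamma s'+o(1)})$. Take $s'$ close to $s$, and apply Lemma \ref{lem:w} and Theorem \ref{th:1}(b). \hfill$\Box$\\

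\noindent\textit{Proof of Theorem \ref{th:4}.} We have
\[\sum_i|w_iZ_i^T(\hat\beta-\beta)|\le C\sqrt N\,|w|\,\|\hat\beta-\beta\|=o_p(\sigma_w).\]
Replacing $\beta$ by $\hat\beta$ thus changes the vector $z$ in the proof of Theorem \ref{th:1} by $o_p(1)$ in $\ell^1$ norm. Expansion \eqref{eq:quad} is unaffected, and so is the argument that the confidence set is an interval. The quantity $R$ does not involve the responses. \hfill$\Box$

\end{document}
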